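# Balanced Least Squares: Exact Thresholds for Beating Least Squares and the Cramér–Rao Bound with Many Noisy Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract**—Balanced Least Squares (BLS) is the maximum likelihood (ML) estimator for a linear system whose $m$ inputs and single output are corrupted by Gaussian noises of known covariance. For a full-rank design with $N\ge m$ observations, we determine when BLS improves on least squares (LS), and on the Cramér–Rao bound (CRB), for every system response and every noise level. The answer depends on an effective rank $r$ of the input noise. For the prediction risk, and $r$ above an absolute constant that we do not evaluate, BLS is always strictly below the CRB if and only if $r\ge m/2+1$. It is always strictly better than LS if and only if $N\ge m(m/2+1-r)$. In the same setting, changing one coefficient of the cost gives an estimator that beats LS for every $N\ge m$, and beats the CRB if and only if $r\ge\sqrt{2m}$. With a second effective rank, the CRB threshold for BLS also holds for the mean square error under white input noise. All the thresholds are exact at finite $N$.

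**Keywords**—*Balanced Least Squares (BLS), Errors in Variables (EIV), Cramér–Rao Bound (CRB), Finite-Sample Risk, Stein's Identity.*

## I. INTRODUCTION: NOISY INPUTS AND THE RISK OF MAXIMUM LIKELIHOOD

Consider $N$ independent observations
$$y_i=(x_i+u_i)^Th+w_i,\qquad u_i\sim\mathcal N(0,C_u),\quad w_i\sim\mathcal N(0,\sigma^2),\tag{1}$$
where the two noises are independent and $h\in\mathbb R^m$ is unknown. The design $X=[x_1,\dots,x_N]^T$ has full column rank. The quantities $X$, $\sigma^2>0$ and $C_u\neq0$ are known. This is Berkson's errors in variables model [1]. It gives $y\sim\mathcal N(Xh,v(h)I)$ with $v(h)=\sigma^2+h^TC_uh$.

Put $n=N-m$ and $R_x=X^TX/N$. For $k>0$, let $\hat h_k$ solve
$$\underset{h}{\text{minimize}}\quad\frac{\|y-Xh\|^2}{v(h)}+(n+k)\log v(h).\tag{2}$$
The choice $k=m$ gives the ML estimator. Wiesel, Eldar and Beck [2] derived it for $C_u\propto I$. Vía and Santamaría [3] named it BLS and computed it for general $C_u$ through a tight semidefinite relaxation. In their simulation it is much more robust to input noise than LS. Our purpose is to find when such an advantage is guaranteed. Four facts frame the question.

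*Remark 1:* We use the two risks
$$\mathcal R_s(\hat h)=E\,(\hat h-h)^TQ_s(\hat h-h),\qquad Q_1=R_x,\quad Q_2=C_u .$$
The prediction risk $\mathcal R_1$ is proportional to the mean square error (MSE) for orthogonal training and any $C_u$. The risk $\mathcal R_2$ is proportional to the MSE for white input noise and any design. Every unbiased estimator has $\mathcal R_s\ge\mathrm{CRB}_s=\operatorname{tr}(Q_sJ^{-1})$, where the Fisher information is (cf. [4])
$$J=\frac{X^TX}{v(h)}+\frac{2N\,C_uhh^TC_u}{v(h)^2}.\tag{3}$$
The covariance of LS is the inverse of the first term.

*Remark 2:* Earlier work on this estimator provides algorithms [2]–[5], the CRB [4], and an extension to several outputs [6]. To our knowledge, its comparison with LS has rested on large-sample arguments and simulations.

*Remark 3:* An improvement is not automatic. BLS projects the data, in the likelihood sense, onto a non-convex set. Its ridge parameter can be negative, and the estimate can be discontinuous in the data. Neither the projection inequality for convex sets nor Stein's risk formula [7] applies directly.

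*Remark 4:* Biased estimators can be designed to lie below the CRB [7], [8], and ratios of a trace to a largest eigenvalue are classical in such results [9]. Constrained ML estimators have also been seen to fall below the constrained CRB [10]. For a normal mean whose squared norm is proportional to the variance, which is the isotropic case of (1) with $\sigma=0$, equivariant estimation was studied in [11]. Here we characterize when the ML estimator itself is uniformly better, for a general design and covariance.

## II. DOMINANCE THRESHOLDS FOR BLS

Let $\gamma_1\ge\dots\ge\gamma_m\geq 0$ be the eigenvalues of $G=(X^TX)^{-1/2}C_u(X^TX)^{-1/2}$, and define the effective ranks
$$r_s=\sum_i(\gamma_i/\gamma_1)^s,\qquad 1\le r_2\le r_1\le m .$$
For given $X$ and $C_u$, we say that an inequality holds *uniformly* if it holds for every $h$, every $\sigma^2>0$, and every positive multiple of $C_u$ taken as the input noise covariance.

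**Theorem 1:** There is an absolute constant $r_0$ such that the following statements hold for all $N\ge m$, $X$ and $C_u$.

**(a)** Let $m\ge2r_0$ and $s\in\{1,2\}$. Then $\mathcal R_s(\hat h_{\rm BLS})<\mathrm{CRB}_s$ uniformly if and only if
$$r_s\ge m/2+1 .$$

**(b)** Let $r_1\ge r_0$. Then $\mathcal R_1(\hat h_{\rm BLS})<\mathcal R_1(\hat h_{\rm LS})$ uniformly if and only if
$$N\ge m\,(m/2+1-r_1).$$

**(c)** Let $r_1\ge r_0$ and $k=r_1$. Then $\mathcal R_1(\hat h_k)<\mathcal R_1(\hat h_{\rm LS})$ uniformly. Moreover, $\mathcal R_1(\hat h_k)<\mathrm{CRB}_1$ uniformly if and only if $r_1^2\ge2m$.

The "only if" parts hold without the restrictions involving $r_0$.

Set $j=0$ when the benchmark is LS and $j=N$ when it is the CRB. Each condition in the theorem is then the inequality
$$k^2+2j\le2n+2kr_s ,\tag{4}$$
which is automatic for $k=r_1$, $j=0$, $s=1$. From now on we write $r=r_1$, $\gamma=\gamma_1$ and $\nu=n+k$. In every case $\nu\ge k\ge r$, and $s=2$ occurs only with $k=m$, $j=N$.

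The constants $c,C>0$, and those implied by $O(\cdot)$ and $\asymp$, are absolute. We write $Z=O_*(t)$ if $(E|Z|^p)^{1/p}\le C_pt$ for every $p\ge1$. Such bounds multiply, by Hölder's inequality. A polynomial $Z$ of degree two in Gaussian variables is $O_*((EZ^2)^{1/2})$, by hypercontractivity [12].

### A. Reformulation as a Ridge Estimator

With $v=v(h)$, define
$$\theta=\frac{(X^TX)^{1/2}h}{\sqrt v},\quad z=\frac{(X^TX)^{1/2}\hat h_{\rm LS}}{\sqrt v},\quad S=\frac{\|y-X\hat h_{\rm LS}\|^2}{v},\quad \sigma_0^2=\frac{\sigma^2}{v},$$
and rotate coordinates so that $G$ is diagonal. Then $\epsilon=z-\theta\sim\mathcal N(0,I)$ and $S\sim\chi^2_n$ are independent. Put
$$V(\theta')=\sigma_0^2+\theta'^TG\theta',\qquad b=G\theta .$$
Thus $V(\theta)=1$ and $\|b\|^2\le\gamma$. Up to an additive constant, the cost in (2) is $(S+\|z-\theta'\|^2)/V(\theta')+\nu\log V(\theta')$.

For $\ell>-1/\gamma$, let
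$$D=I+\ell G=\operatorname{diag}(d_i),\quad H=I-D^{-1},\quad f=Hz,\quad \hat v=V(D^{-1}z),$$
and let $M=\nu GD^{-2}-\ell GD^{-1}$. Define
$$F(\ell)=(\nu-\ell)\hat v-\|f\|^2-S=(\nu-\ell)\sigma_0^2+z^TMz-S,\tag{5}$$
$$K(\ell)=-F'(\ell)=\hat v+2\nu\,z^TG^2D^{-3}z\ \ge\ \sigma_0^2 .\tag{6}$$
The following ridge form is known for $k=m$ [3]–[5].

**Lemma 1:** With probability one, $F$ has a unique root $\hat\ell\in(-1/\gamma,\nu]$, and the unique minimizer of the cost is $\hat\theta=D^{-1}z$ at $\ell=\hat\ell$.

*Proof:* The function $F$ is strictly decreasing and $F(\nu)\le0$. If $z_1\ne0$, it tends to $+\infty$ as $\ell\downarrow-1/\gamma$. The strictly convex function $S+\|z-\theta'\|^2+\hat\ell V(\theta')$ attains its minimum $\nu\hat v$ at $\hat\theta$. The cost is therefore at least
$$-\hat\ell+\nu\hat v/V(\theta')+\nu\log V(\theta')\ge-\hat\ell+\nu+\nu\log\hat v,$$
with equality throughout exactly at $\hat\theta$. ∎

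Let $W=(G/\gamma)^{s-1}$, so that $0\preceq W\preceq I$, and write $\|x\|_W^2=x^TWx$. Define
$$\Delta(\ell)=\|\epsilon\|_W^2-\|\epsilon-f\|_W^2,\qquad \psi_j=\frac{2j\,b^TWb}{1+2j\|b\|^2}<1 .$$
In these coordinates (3) becomes $I+2Nbb^T$. Hence the estimator is strictly better than its benchmark exactly when
$$E\Delta(\hat\ell)>\psi_j .\tag{7}$$

Stein's identity [7] states that $E\,\epsilon^Tg(\epsilon)=E\operatorname{div}g(\epsilon)$ if $g$ is locally Lipschitz and $g,\nabla g$ have polynomial growth. Let $\tilde\ell$ be $\hat\ell$ clipped to a compact interval $\mathcal I\subset(-1/\gamma,\infty)$. By (6), for fixed $S$ it extends to a locally Lipschitz function of $z$. Its gradient is $2Mz/K$ where $\hat\ell$ is interior to $\mathcal I$, and zero almost everywhere else. With $q_i(\ell)=z^TWG^2D^{-i}z$, we obtain
$$E\Delta(\tilde\ell)=E\left[2\operatorname{tr}(WH)-\ell^2q_2+4\,\frac{\nu q_4-\ell q_3}{K}\,1_{\{\hat\ell\in\operatorname{int}\mathcal I\}}\right]_{\ell=\tilde\ell}.\tag{8}$$

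Finally, $EF(0)=k+\nu r\gamma>0>EF(\nu)$. Let $\bar\ell\in(0,\nu)$ be the root of $EF$, and put
$$\rho=\bar\ell\gamma,\qquad q_*=\|b\|^2+\operatorname{tr}G^2,\qquad K_0=EK(0)=1+r\gamma+2\nu q_* .$$
For $0\le\ell\le8/\gamma$ we have $K_0/729\le EK(\ell)\le K_0$. For $0\le\ell\le\nu$ we have $|M_{ii}|\le\nu\gamma_i$, so
$$\operatorname{Var}F(\ell)=2n+2\operatorname{tr}M^2+4\|M\theta\|^2\le2\nu K_0 .\tag{9}$$

### B. Bounds from the Balance Equation

The equation $F(\hat\ell)=0$ limits the possible loss, even near the discontinuities. Let $\delta=\hat\theta-\theta=\epsilon-f$ and $Y=(\nu-S)^2/\nu$. Note that $f=\hat\ell G\hat\theta=\hat\ell(b+G\delta)$.

**Lemma 2:** We have $\Delta(\hat\ell)1_{\{\hat\ell<0\}}=O_*(1)$. If $\hat\ell\ge0$, then
$$\delta^Tf\ge-\frac Y4,\qquad \|\delta\|^2\le\|\epsilon\|^2+\frac Y2,\qquad\hat\ell\|\delta\|_G^2\le\frac{\|\epsilon\|^2}2+Y.\tag{10}$$

*Proof:* First let $\hat\ell=-\lambda<0$, so that $\lambda\gamma<1$. By (5),
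$$\nu\hat v-S=-\lambda(\sigma_0^2+z^TGD^{-1}z)\le-\lambda V(z).$$
Since $\lambda\|G\delta\|\le\sqrt\lambda\,\|\delta\|_G$, we also have
$$\hat v=1+2b^T\epsilon+2\lambda\|b\|^2+2\lambda b^TG\delta+\|\delta\|_G^2\ \ge\ 1+2b^T\epsilon+\tfrac13\left(\lambda\|b\|^2+\|\delta\|_G^2\right).$$
Combining the two inequalities gives
$$\lambda\left(V(z)+\tfrac\nu3\|b\|^2\right)+\tfrac\nu3\|\delta\|_G^2\le|S-n|+2\nu|b^T\epsilon|=O_*\!\left(\sqrt{\nu(1+\nu\|b\|^2)}\right).$$

Write $b^T\epsilon=\|b\|\zeta$ with $\zeta\sim\mathcal N(0,1)$. Cauchy–Schwarz gives $V(z)\ge(1+b^T\epsilon)^2$. Hence $1\le2V(z)+2\|b\|^2\zeta^2$, and
$$1+\nu\|b\|^2\le6(1+\zeta^2)\left(V(z)+\tfrac\nu3\|b\|^2\right).$$
On $\{\hat\ell<0\}$ it follows that $\lambda\|\delta\|_G^2$ and $\lambda\|b\|$ are $O_*(1)$. So is $\|f\|\le\lambda\|b\|+\sqrt\lambda\|\delta\|_G$. The first claim now follows from $\Delta=\|f\|_W^2+2\delta^TWf$ and
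$$|\delta^TWf|\le\lambda\|\delta\|_G^2+\lambda|\epsilon^TWb|+\lambda\|b\|\|f\| .$$

Next let $\hat\ell\ge0$ and $x=\sqrt{\hat v}$. By Cauchy–Schwarz,
$$\delta^Tf=\hat\ell\left(\hat v-\sigma_0^2-\theta^TG\hat\theta\right)\ge-\hat\ell x(1-x).$$
This is nonnegative if $x\ge1$. If $x<1$, then (5) gives $\hat\ell x\le\nu x-S/x\le\nu x-S$, and $(\nu x-S)(1-x)\le Y/4$. This proves the first bound in (10). The second follows from $\epsilon=\delta+f$.

For the third, use $\hat\ell\|\delta\|_G^2=2\delta^Tf+\hat\ell(1-\hat v)$ and $4\delta^Tf\le\|\epsilon\|^2$. If $\hat v<1$, then (5) gives $\hat\ell\le\nu-S$ and $1-\hat v\le(\nu-S)/\nu$. ∎

### C. The Risk under Moderate Regularization

In this subsection we assume $\rho\le8$. Define
$$\mu=\min(1,\nu\gamma),\quad\tau^2=\frac\nu{K_0},\quad a=\gamma\tau,\quad\omega=\tau^2q_*,\quad\alpha^2=a^2+\frac\gamma{K_0}.$$
Here $\tau$ is the scale of the fluctuations of $\hat\ell$. From $\gamma^2\le q_*\le\gamma K_0$, $K_0\ge\max(1,2\nu q_*)$ and $\nu\ge1$ we get
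$$a^2\le\omega\le\mu,\quad a\le\mu,\quad\alpha^2\le2a,\quad\alpha^2\omega\le2a^2,\quad a^2\le\mu\alpha^2.\tag{11}$$
The identity $k+\nu r\gamma=\int_0^{\bar\ell}EK(\ell)\,d\ell$ shows that $\rho\asymp\gamma(k+\nu r\gamma)/K_0$. Since $k\ge r$ and $\bar\ell<\nu$,
$$r\alpha^2+k\gamma/K_0=O(\rho),\qquad ra^2=O(\rho\mu),\qquad\rho\le8\mu.\tag{12}$$
If $\nu\gamma\le1$, then $EK=1+O(\nu\gamma)$ on $[0,\bar\ell]$, and the same identity gives
$$\bar\ell=k\,(1+O(\nu\gamma)).\tag{13}$$

At the fixed parameter $\ell=\bar\ell$, the variance saved by the ridge estimator and its squared bias are
$$A_W=\operatorname{tr}W(I-D^{-2}),\qquad B_W=\|H\theta\|_W^2 .$$
Let $\mathcal I=[\bar\ell-\frac1{2\gamma},\bar\ell+\frac1{2\gamma}]$. The next lemma shows that the randomness of $\hat\ell$ adds the gain $\psi_n$.

**Lemma 3:** We have $\Pr(\hat\ell\notin\mathcal I)\le C_pa^p$ for every $p\geq 1$, and
$$E\Delta(\hat\ell)=A_W-B_W+\psi_n+O(\rho\mu)+E\left[\Delta(\hat\ell)1_{\{\hat\ell\notin\mathcal I\}}\right].\tag{14}$$

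*Proof:* Bars on $K$ and $q_i$ denote expectations at $\bar\ell$.

*Step 1: Quadratic forms.* Let $\Lambda$ be diagonal. We call $z^T\Lambda z-Ez^T\Lambda z$ a *form of size $(u,w)$* if its standard deviation is $O(u)$ and $\max_l|\Lambda_{ll}|=O(w)$. Its variance is at most $4\sum_l\Lambda_{ll}^2(1+\theta_l^2)$. For three forms, independence of the coordinates gives
$$E[Z_1Z_2Z_3]=8\sum_l\Lambda^{(1)}_{ll}\Lambda^{(2)}_{ll}\Lambda^{(3)}_{ll}(1+3\theta_l^2)=O(u_1u_2w_3).\tag{15}$$

Put
$$\xi=\frac{F(\bar\ell)}{\tau\bar K}=\xi_z-\frac{S-n}{\tau\bar K},\qquad\kappa=\frac{K(\bar\ell)}{\bar K}-1 .$$
Then $\xi=O_*(1)$ by (9). The variance bound shows that:

- $\xi_z$ is a form of size $(\sqrt\omega,a)$;
- $\kappa$ is a form of size $(\alpha,\alpha^2)$;
- $\tau^2(q_i(\bar\ell)-\bar q_i)$ is a form of size $(a\sqrt\omega,a^2)$.

Differentiating $K$ or $q_i$ in $\ell$ multiplies the bounds on their means and sizes by $O(\gamma)$.

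Let $\eta$ be any form of size $(a\sqrt\omega,a^2)$. From (11), (15) and the independence of $S$,
$$E\xi\kappa=O(a),\quad E\xi\eta=O(a\omega),\quad E\xi^2\kappa=O(a^2),\quad E\xi^2\eta=O(a^2),\quad\omega E\xi^3=O(a).\tag{16}$$
In the last bound, $S$ contributes $O(\omega\nu^{-1/2}K_0^{-3/2})$, which is $O(a)$ because $\omega\le\nu\gamma$.

*Step 2: Expansion of the root.* On $\mathcal I$ we have $1/2\le d_i\le10$. Hence $K(\ell)\asymp K(\bar\ell)$ there, and its first two derivatives are $O(\gamma K(\bar\ell))$ and $O(\gamma^2K(\bar\ell))$. The same is true of each $q_i$.

Let $\mathcal E=\{|\kappa|\le1/2,\ a|\xi|\le c_0\}$, with $c_0$ a small absolute constant. Markov's inequality and $\alpha^2\le2a$ give $\Pr(\mathcal E^c)\le C_pa^p$ for every $p\geq1$. On $\mathcal E$ we have $K\asymp\bar K$ throughout $\mathcal I$. So $\hat\ell$ is interior to $\mathcal I$, and $t=(\hat\ell-\bar\ell)/\tau$ satisfies $|t|\le C|\xi|$.

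On $\mathcal E$, Taylor's formula for $F$ gives $\xi=(1+\kappa)t-\beta at^2+O_*(\alpha^2)$, where $\beta=O(1)$ is deterministic. Therefore
$$t=\xi-\kappa\xi+\beta a\xi^2+O_*(\alpha^2),\qquad\frac{\bar K}{K(\hat\ell)}=1-\kappa+2\beta a\xi+O_*(\alpha^2).$$
Let $U$ be either $\tau^2q_i(\hat\ell)$ or $\tau^2q_i(\hat\ell)\bar K/K(\hat\ell)$, and put $\bar U=\tau^2\bar q_i\le\omega$. Taylor's formula and $\alpha\sqrt\omega=O(a)$ give
$$U=\bar U+\eta+\beta'a\omega\xi+O_*(a^2).$$
Here $\beta'=O(1)$ is deterministic, and $\eta$ is a form of size $(a\sqrt\omega,a^2)$. For the second choice of $U$, the form $\eta$ includes the term $-\bar U\kappa$.

Write $E_{\mathcal E}Z=E[Z1_{\mathcal E}]$. We multiply these expansions, remove $1_{\mathcal E}$ from the polynomial terms at a cost $O(a^2)$, and apply (11) and (16). This yields
$$\begin{aligned}E_{\mathcal E}t&=O(a),& E_{\mathcal E}U&=\bar U+O(a^2),\\ E_{\mathcal E}[tU]&=O(a\mu),& E_{\mathcal E}[t^2U]&=\bar U\,E\xi^2+O(a^2).\end{aligned}\tag{17}$$

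*Step 3: Stein's identity.* By (11) and (12), $r=O(a^{-2})$, $q_*/\gamma^2\le a^{-2}$ and $1/(\nu\gamma)\le a^{-1}$. Also $K\ge2\nu q_3$. Thus the integrand in (8) is $O_*(a^{-2})$, and so is $\Delta$ at either endpoint of $\mathcal I$. Their contributions on $\mathcal E^c$ are $O(a^2)$.

The variables $\hat\ell$ and $\tilde\ell$ differ only when $\hat\ell\notin\mathcal I$, and $\tilde\ell$ is then an endpoint. It therefore remains to evaluate (8) on $\mathcal E$. Using $\hat\ell/\tau=\rho/a+t$ and (17), we find
$$\begin{aligned}
E_{\mathcal E}\operatorname{tr}WH(\hat\ell)&=\operatorname{tr}WH(\bar\ell)+O(ra)\,E_{\mathcal E}t+O(ra^2),\\
E_{\mathcal E}[\hat\ell^2q_2]&=\bar\ell^2\bar q_2+\bar q_2\operatorname{Var}F(\bar\ell)/\bar K^2+O(\rho^2+\rho\mu+a^2),\\
E_{\mathcal E}[(\nu q_4-\hat\ell q_3)/K]&=(\nu\bar q_4-\bar\ell\bar q_3)/\bar K+O(a^2+\mu\gamma/K_0).
\end{aligned}$$
All the errors are $O(\rho\mu)$ by (12). Moreover, $2\operatorname{tr}WH(\bar\ell)-\bar\ell^2\bar q_2=A_W-B_W$.

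*Step 4: The remaining term.* We must show that
$$T=\frac{4(\nu\bar q_4-\bar\ell\bar q_3)}{\bar K}-\frac{\bar q_2\operatorname{Var}F(\bar\ell)}{\bar K^2}$$
equals $\psi_n+O(\rho\mu)$. Each term of $T$, and also $\psi_n$, is $O(\mu)$. We may therefore assume that $\rho$ is below a small absolute constant.

Put $L=1+2n\|b\|^2$. We have $d_i=1+O(\rho)$ and $\bar\ell\|b\|^2\le\rho$. By (12), the quantities $k\|b\|^2$, $r\gamma$ and $\nu\operatorname{tr}G^2$ are $O(\rho K_0)$. Hence $L\asymp K_0$, and (6) and (9) give
$$\bar K=L(1+O(\rho)),\quad\operatorname{Var}F(\bar\ell)=2nL+O(\rho\nu L),\quad\bar q_i=b^TWb+O(\rho q_*+r\gamma^2).$$
Substitution gives
$$T=\psi_n+4(k-\bar\ell)\,b^TWb/L+O(\rho\mu).$$
The middle term is $O(\rho)$ by (12). When $\nu\gamma\le1$, it is $O(\rho\nu\gamma)$ by (12) and (13). ∎

The error in (14) has no factor $r$. In contrast, the main terms leave a margin proportional to $r$, even when (4) holds with equality.

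**Lemma 4:** If (4) holds, then $A_W-B_W+\psi_n-\psi_j\ge(cr-C)\rho\mu$.

*Proof:* All quantities are evaluated at $\bar\ell$. Let $A,B$ be $A_W,B_W$ for $W=I$, and put
$$\phi=1-(1+\rho)^{-2},\qquad\tilde b=D^{-1}b,\qquad g=r_s-k/2 .$$
Then $\phi\ge2\rho/(1+2\rho)\ge\rho/9$. Concavity gives $\phi\gamma_i/\gamma\le1-d_i^{-2}\le\phi$, and clearly $2\bar\ell\gamma_id_i^{-2}\le1-d_i^{-2}$. Consequently,
$$A_W\ge r_s\phi,\qquad A\le m\phi,\qquad B_W\le B=\bar\ell^2\|\tilde b\|^2,\qquad2\bar\ell\|\tilde b\|^2\le\phi.\tag{18}$$
Let $u=E\hat v-1=\sum_i\gamma_id_i^{-2}-\sum_i\gamma_i\theta_i^2(1-d_i^{-2})$. The equation $EF(\bar\ell)=0$ reads
$$(\nu-\bar\ell)(1+u)=n+B+\operatorname{tr}H^2.\tag{19}$$

*A bound on large bias.* Suppose that $B>A/3$, and put $\vartheta=2-A/(2B)>1/2$. Then
$$u\le A/(2\bar\ell)-2\bar\ell\|\tilde b\|^2=-\vartheta\bar\ell\|\tilde b\|^2 .$$
By (19), $\nu-\bar\ell\ge(n+B)(1-u)$, and hence
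$$k/\bar\ell\ge1+(\bar\ell+\vartheta n)\|\tilde b\|^2.\tag{20}$$
Write
$$B=\frac{k\phi}2\cdot\frac{\bar\ell}k\cdot\frac{2\bar\ell\|\tilde b\|^2}\phi .$$
The last two factors are at most one. If both exceed $1/2$, then $\bar\ell+\vartheta n\ge\nu/2$ and $\|\tilde b\|^2\ge\gamma/36$, so (20) gives $k/\bar\ell\ge1+\nu\gamma/72$. In every case,
$$B\le\frac{k\phi}2\left(1-\frac\mu{73}\right).\tag{21}$$

*The case $g<0$.* Here (4) forces $j=0$, and thus $s=1$. If $B\le A/2$, the claim follows from $A\ge r\phi$. Otherwise $\vartheta\ge1$. By (4) and (20),
$$\left(1-\frac{2r}k\right)B\le\frac{2n\bar\ell^2\|\tilde b\|^2}{k^2}\le\frac{2n\|\tilde b\|^2}{(1+n\|\tilde b\|^2)^2}\le\psi_n .$$
By (21), $(2r/k)B\le r\phi(1-\mu/73)$. Adding the two bounds gives $A-B+\psi_n\ge r\phi\mu/73$.

*The case $g\ge0$.* We first claim that
$$A_W-B_W\ge g\phi+cr\phi\mu.\tag{22}$$
If $B>A/3$, this follows from (18), (21) and $k\ge r$. If $B\le A/3$ and $s=1$, the left side is at least $2r\phi/3$, while $g\le r/2$. If $B\le A/3$ and $s=2$, it is at least $(r_2-m/3)\phi=g\phi+m\phi/6$.

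Since $\rho\le8\mu$, it now suffices to prove
$$\psi_j-\psi_n\le g\phi+C\rho^2.\tag{23}$$
This is trivial if $j=0$ or $b=0$. For $j=N$, condition (4) says that $m\le kg$. With $\chi=(1+2n\|b\|^2)/(k\|b\|^2)$, it follows that
$$\psi_N-\psi_n\le\frac{2m\|b\|^2}{1+2n\|b\|^2+2m\|b\|^2}\le\frac{2g}{\chi+2g}.$$
Insert $-u\le2\bar\ell\|b\|^2$, $B\le\bar\ell^2\|b\|^2$ and $\operatorname{tr}H^2\le k\rho^2$ into (19). We obtain
$$k(1-\rho^2)\le\bar\ell(1+2\nu\|b\|^2)\le k\rho(\chi+2),$$
so that $\chi\ge1/\rho-10$.

If $g\ge6$, then $2g/(\chi+2g)\le2g\rho/(1+2\rho)\le g\phi$. If $g<6$ and $\rho\le1/20$, this fraction is at most $2g\rho/(1-10\rho)\le g\phi+C\rho^2$. If $\rho>1/20$, then (23) follows from $\psi_N<1$. ∎

### D. Proof of Theorem 1

*Necessity.* Fix $\sigma_0\in(0,1)$, let $\theta=(\sqrt{(1-\sigma_0^2)/\gamma},0,\dots,0)^T$, and scale $C_u$ so that $\gamma\to0$. Then $\rho\le\nu\gamma\to0$, and $\bar\ell\to k$ by (13). Since $\Delta\le\|\epsilon\|^2$, the last term in (14) is at most $Cma^2\le Cm\nu\gamma^2$. Lemma 3 gives
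$$E\Delta(\hat\ell)-\psi_j\le\gamma\left[2kr_s-(1-\sigma_0^2)(k^2+2j-2n)\right]+o(\gamma).$$
If (4) fails, the bracket is negative for small $\sigma_0$. The estimator is then strictly worse than its benchmark for small $\gamma$.

*Sufficiency.* Assume (4). In all three parts we then have $r\ge r_0$. Also $k^2/\nu\le2r$, so
$$EY=(k^2+2n)/\nu\le2r+2,\qquad Y=O_*(r).$$
If $s=2$, we have in addition $m\le2r_2\le2r$ and $EY\le m+2$.

First let $\rho\le8$. On $\{\hat\ell\geq0\}$, (10) gives $\Delta\ge-Y/2$ for $s=1$ and $\Delta\ge-\|\epsilon\|^2-Y/2$ for $s=2$. Together with the first claim of Lemma 2, this shows that the negative part of $\Delta(\hat\ell)$ is $O_*(r)$. By Cauchy–Schwarz, the last term in (14) is at least $-Cra^2$, which is $O(\rho\mu)$. Lemmas 3 and 4 give
$$E\Delta(\hat\ell)-\psi_j\ge(cr-C)\rho\mu.\tag{24}$$

Now let $\rho>8$, and put $\ell_1=4/\gamma$. Since $EF(2\ell_1)>0$, the bounds on $EK$ give
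$$EF(\ell_1)\ge\ell_1K_0/729,\qquad EF(\ell_1)\ge\nu r\gamma-\ell_1K_0 .$$
Thus $EF(\ell_1)\ge\nu r\gamma/730$ and $(EF(\ell_1))^2\ge cr\nu K_0$. By (9) and Chebyshev's inequality,
$$\Pr(\hat\ell\gamma<4)\le C/r.\tag{25}$$

For $s=1$, write $\Delta=\epsilon^Tf+\delta^Tf$, and clip $\hat\ell$ to $[0,\nu]$. Since $K\ge2\nu q_3$, the divergence of the clipped $f$ is at least $\operatorname{tr}H-1$. Moreover $\operatorname{tr}H\ge0$, and $\operatorname{tr}H\ge4r/5$ when $\hat\ell\gamma\ge4$. Stein's identity, (25) and Lemma 2 yield
$$E\Delta(\hat\ell)\ge\frac{4r}5-\frac{EY}4-C\ge\frac{3r}{10}-C'.\tag{26}$$

For $s=2$, we have $E\|\epsilon\|_W^2=r\ge m/2$. On $\{\hat\ell\gamma\ge4\}$, (10) gives $\|\delta\|_W^2\le\|\epsilon\|^2/8+Y/4$, and the mean of the right side is at most $3m/8+1/2$. On the complement, $\|\delta\|_W^2=O_*(m)$ by Lemma 2. By (25), that event contributes $O(\sqrt m)$. Hence
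$$E\Delta(\hat\ell)\ge m/8-C\sqrt m.\tag{27}$$

For a sufficiently large absolute constant $r_0$, the right side of (24) is positive, and those of (26) and (27) exceed $1>\psi_j$. This proves (7). ∎

### E. Further Comments

*Remark 5:* The thresholds have a simple origin. The likelihood balances the residual against $N$ degrees of freedom, although the LS residual has only $N-m$. By (13), the excess acts as a ridge parameter of size $k=m$ when the input noise is weak. Its worst-case gain is then about $(2kr-k^2)\gamma$, which is largest at $k=r$. This motivates part (c). The choice lies between ML and the usual degrees-of-freedom correction $k=0$ of restricted ML [13].

*Remark 6:* Some restriction on $m$ is needed in part (a). Take $m=2$ and $G=\gamma I$, so that $r_s=m/2+1$. Let $N\to\infty$ with $G$ and $\theta\ne0$ fixed. Then $\hat\theta\to\|\theta\|z/\|z\|$ in probability, and the normalized CRB tends to $1$. For large $\|\theta\|$, the risk of this limit is $1+\frac34\|\theta\|^{-2}+o(\|\theta\|^{-2})$. By Fatou's lemma, BLS then exceeds the CRB for large $N$.

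*Remark 7:* The circular complex model has the same likelihood as a real model with $m$, $N$ and $r_s$ doubled. In terms of complex dimensions, the conditions in (a) and (b) become $r_s\ge(m+1)/2$ and $N\ge m(m+1-2r_1)$.

## III. EXAMPLES

We evaluate the thresholds for orthogonal training, where $\mathcal R_1$ is proportional to the MSE. The positive statements assume the size conditions of Theorem 1. The negative ones do not.

*White input noise.* Here $r=m$. For every $N\ge m$, every $h$ and all noise levels, the MSE of BLS is strictly below that of every unbiased estimator. This is the type of model simulated in [3]. Since $r_0$ has not been evaluated, we do not claim to cover the particular value $m=10$ used there.

*Noise in a subspace.* Suppose the input noise is white on a subspace of dimension $d$ and zero on its orthogonal complement, so that $r=d$. BLS is uniformly below the CRB exactly when $d\ge m/2+1$. For $\hat h_d$ the requirement drops to $d\ge\sqrt{2m}$.

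*One noisier input.* Suppose the input noises are independent, and one has twice the common variance of the others. Then $r=(m+1)/2$, and BLS is no longer uniformly below the CRB. With $m=64$ and a factor of four, $r=16.75$. For every $64\le N<1040$, BLS is then worse than LS for some $h$ and some noise levels.

## IV. CONCLUSIONS

When the effective rank of the input noise exceeds an absolute constant, the single inequality (4) decides whether BLS uniformly improves on LS or on the CRB in prediction risk. For the CRB, it also decides the question for the MSE under white input noise. Replacing $m$ by the effective rank in the coefficient $n+m$ of the logarithm removes the sample-size requirement for beating LS in prediction risk. Open questions include the smallest admissible $r_0$, whether part (b) holds for every effective rank, and the corresponding thresholds for several outputs.
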